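# The $P_*$-Property Is Local: a Perturbation Test and the Sharp Sobolev Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear $P_*$-mappings are defined by an inequality between all pairs of points. We ask whether this inequality, like monotonicity, can be verified locally, or from the Jacobian almost everywhere. We show that a mapping is $P_*$ with constant $\gamma$ if and only if it remains a $P_0$-mapping after the addition of any matrix from an explicit convex cone. It follows that, for continuous mappings on an open rectangle of $R^n$, the property is local with no loss in $\gamma$. If such a mapping belongs to $W^{1,n}_{loc}$, the property is equivalent to the same property of the Jacobian almost everywhere. For monotone mappings $W^{1,1}_{loc}$ is enough, but for $\gamma>0$ and $n\ge2$ the exponent $n$ cannot be lowered. For each $1\le p<n$ we construct a continuous $W^{1,p}_{loc}$ mapping whose Jacobian is $P_*$ with constant $\gamma$ almost everywhere, and whose complementarity problem is strictly feasible and yet has an exceptional family. When $p<2$, the problem can also be made unsolvable.

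**Key words:** Complementarity problem, Exceptional family of elements, $P_*$-mapping, Topological degree, Sobolev mapping

## 1. Introduction

For a continuous mapping $f:R^n\to R^n$, the complementarity problem $NCP(f)$ asks for a vector $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0 .$$

It is *strictly feasible* if $f(u)>0$ for some $u\ge0$. A sequence $\{x^r\}\subset R^n_+$ with $\|x^r\|\to\infty$ is an *exceptional family* if there are numbers $\mu_r>0$ such that

$$f_i(x^r)=-\mu_rx^r_i\ \text{ when } x_i^r>0,\qquad f_i(x^r)\ge0\ \text{ when } x^r_i=0. \tag{1}$$

A problem without an exceptional family has a solution [9, 19].

Write $x\circ y$ for the componentwise product. For $\gamma\ge0$ put

$$\Phi_\gamma(a)=(1+\gamma)\sum_{a_i>0}a_i+\sum_{a_i<0}a_i .$$

We call $f$ a *$P_*(\gamma)$-mapping* on a set $Q$ if

$$\Phi_\gamma\big((y-x)\circ(f(y)-f(x))\big)\ge0 \tag{2}$$

for all $x,y\in Q$. A matrix $M$ is a *$P_*(\gamma)$-matrix* if $x\mapsto Mx$ is such a mapping on $R^n$. This is the normalization of Zhao and Han [19]; in the notation of [11], $\gamma=4\kappa$. Zhao and Han proved that a strictly feasible problem with a continuous $P_*(\gamma)$-mapping has no exceptional family.

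The two tests offered in [19] for recognizing these mappings start from other global properties, namely monotonicity and the uniform $P$-property. Monotonicity itself, the case $\gamma=0$, is much easier to recognize. A continuous mapping in $W^{1,1}_{loc}(R^n)$ is monotone as soon as its Jacobian is positive semidefinite almost everywhere, as one sees by mollifying. How much of this survives for $\gamma>0$? Averaging no longer works. The matrices

$$R(s)=\begin{pmatrix}1&-s\\-1/s&1\end{pmatrix},\qquad s>0, \tag{3}$$

are $P_*(\gamma)$ when $1/(1+\gamma)\le s^2\le1+\gamma$, but $R(s)+R(1/s)$ has a negative determinant for $s\ne1$.

Jacobian criteria for $P$- and $P_0$-mappings on rectangles go back to Gale and Nikaido [7] and Moré and Rheinboldt [14]. Song, Gowda and Ravindran [17] gave nonsmooth versions, which impose a condition on generalized derivatives at every point. The relation between continuously differentiable $P_*$-mappings and their Jacobians was studied by Peng, Roos, Terlaky and Yoshise [16], and no novelty is claimed here for the smooth case. For matrices, Ma, Végh and Vladu [12] recently characterized the best constant through norms of scaled resolvents. To our knowledge, the question has not been considered for merely continuous mappings or for Sobolev mappings.

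We answer it in both settings. The first step reduces (2), with its exact constant, to the $P_0$-property of a family of linear perturbations of $f$. A degree count then shows that (2) is local for continuous mappings on an open rectangle, and that in $W^{1,n}_{loc}$ it is decided by the Jacobian almost everywhere. Finally, for every $\gamma>0$ and $n\ge2$, both the Jacobian criterion and the exclusion of exceptional families fail in $W^{1,p}_{loc}$ for all $p<n$. Thus the critical exponent jumps from $1$ to $n$ when $\gamma$ becomes positive.

Two of the tools are borrowed. Counting indices is a familiar route to univalence and uniqueness; see Mas-Colell [13] and Facchinei [2]. The counterexamples use the staircase laminates of Faraco [3], in the diagonal form associated with Sobolev homeomorphisms of vanishing Jacobian [8, 4]. A Sobolev threshold for a different pointwise condition, the preservation of a product structure, appears in [10]. The new point in our construction is that a staircase can be placed inside the $P_*(\gamma)$-matrices, however small $\gamma$ is.

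Section 2 contains the perturbation test and the local criteria. Section 3 gives their consequences and the counterexamples, and Section 4 records what remains open.

## 2. Definitions and main theorems

Vectors and matrices carry the Euclidean norm, $|\Omega|$ is Lebesgue measure, and $Df$ is the weak Jacobian. Positive definite matrices need not be symmetric. An *open rectangle* is a product of open intervals, bounded or not.

A mapping $f$ is a *$P_0$-mapping* on $Q$ if, for all distinct $x,y\in Q$, some index $i$ satisfies $x_i\ne y_i$ and $(y_i-x_i)(f_i(y)-f_i(x))\ge0$. Clearly (2) implies this property. We use the following two facts.

LEMMA 2.1 [5]. *The mapping $x\mapsto Mx$ is $P_0$ on $R^n$ if and only if all principal minors of $M$ are nonnegative.*

LEMMA 2.2. *Let $\Omega\subset R^n$ be bounded and open. Let $F$ be continuous and of class $W^{1,n}$ in a neighborhood of $\overline\Omega$, with $0\notin F(\partial\Omega)$. If $\det DF\ge0$ almost everywhere in $\Omega$, then $\deg(F,\Omega,0)\ge0$.*

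*Proof.* Let $\varphi\ge0$ be continuous, with integral one and support in a sufficiently small ball about $0$. For mollifications $F_k$ of $F$ and large $k$, the integral formula for the degree [6] gives

$$\deg(F,\Omega,0)=\deg(F_k,\Omega,0)=\int_\Omega\varphi(F_k)\det DF_k .$$

Now $F_k\to F$ uniformly and $\det DF_k\to\det DF$ in $L^1(\Omega)$. Hence the degree equals $\int_\Omega\varphi(F)\det DF\ge0$. □

DEFINITION 2.1. Let $\Delta=[1,1+\gamma]^n$. We denote by $\mathcal A_\gamma$ the convex cone of matrices $A$ such that $\mathrm{diag}(d)A$ is positive semidefinite for every $d\in\Delta$.

Since $\Phi_\gamma(a)=\max_{d\in\Delta}d^Ta$, evaluating at a maximizer for $a$ gives

$$\Phi_\gamma\big(a+z\circ(A+\varepsilon I)z\big)\ge\Phi_\gamma(a)+\varepsilon\|z\|^2\qquad(A\in\mathcal A_\gamma,\ \varepsilon\ge0). \tag{4}$$

So adding an element of $\mathcal A_\gamma$ never destroys (2). The next lemma shows that a suitable element turns any violation of (2) into a violation in every coordinate that moves.

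LEMMA 2.3. *If $\Phi_\gamma(z\circ v)<0$, there is $A\in\mathcal A_\gamma$ such that $z_i(v+Az)_i<0$ whenever $z_i\ne0$.*

*Proof.* Put $a=z\circ v$ and

$$S_+=\{i:z_i\ne0,\ a_i\ge0\},\qquad S_-=\{j:a_j<0\},\qquad s=\sum_{j\in S_-}|a_j| .$$

By hypothesis there are numbers $b_i>a_i$, $i\in S_+$, with $(1+\gamma)\sum_ib_i<s$. For $i\in S_+$ and $j\in S_-$, define a matrix $A^{ij}$ by

$$(A^{ij}w)_i=\frac1{z_i}\Big(\frac{w_i}{z_i}-2\frac{w_j}{z_j}\Big),\qquad (A^{ij}w)_j=(1+\gamma)\frac{w_j}{z_j^2},$$

all other components being zero. For $d\in\Delta$,

$$w^T\mathrm{diag}(d)A^{ij}w=d_i\Big(\frac{w_i}{z_i}-\frac{w_j}{z_j}\Big)^2+\big((1+\gamma)d_j-d_i\big)\frac{w_j^2}{z_j^2}\ge0 .$$

Thus $A^{ij}\in\mathcal A_\gamma$. Moreover, $z\circ A^{ij}z=-e_i+(1+\gamma)e_j$, where the $e_i$ are the unit vectors. Take

$$A=\sum_{i\in S_+}\sum_{j\in S_-}\frac{b_i|a_j|}{s}A^{ij},$$

with $A=0$ if $S_+$ is empty. For $i\in S_+$ we get $z_i(v+Az)_i=a_i-b_i<0$. For $j\in S_-$ we get

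$$z_j(v+Az)_j=|a_j|\Big(-1+\frac{1+\gamma}{s}\sum_ib_i\Big)<0. \qquad □$$

THEOREM 2.1. *Let $Q\subset R^n$ be any set. A mapping $f:Q\to R^n$ is $P_*(\gamma)$ on $Q$ if and only if $x\mapsto f(x)+Ax$ is $P_0$ on $Q$ for every $A\in\mathcal A_\gamma$.*

*Proof.* If $f$ is $P_*(\gamma)$, then so is $f+A$ by (4), and therefore $f+A$ is $P_0$. If (2) fails at $x,y$, apply Lemma 2.3 with $z=y-x$ and $v=f(y)-f(x)$. □

THEOREM 2.2. *Let $Q\subset R^n$ be an open rectangle, let $f:Q\to R^n$ be continuous, and let $\gamma\ge0$.*

*(a) The mapping $f$ is $P_*(\gamma)$ on $Q$ if and only if, for every $\xi\in Q$,*

$$\liminf_{\zeta\to\xi}\frac{\Phi_\gamma\big((\zeta-\xi)\circ(f(\zeta)-f(\xi))\big)}{\|\zeta-\xi\|^2}\ge0. \tag{5}$$

*(b) If $f\in W^{1,n}_{loc}(Q)$, then $f$ is $P_*(\gamma)$ on $Q$ if and only if $Df(\xi)$ is a $P_*(\gamma)$-matrix for almost every $\xi\in Q$.*

*Proof.* Necessity in (a) is clear. For necessity in (b), fix a rational vector $z$. The quotients $(f(\xi+tz)-f(\xi))/t$ converge to $Df(\xi)z$ in $L^1_{loc}$, hence almost everywhere along a sequence $t\downarrow0$. As $\Phi_\gamma$ is continuous and positively homogeneous, $\Phi_\gamma(z\circ Df(\xi)z)\ge0$ almost everywhere. Outside one null set this holds for all rational $z$, and so for all $z$.

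For sufficiency, suppose that (2) fails at $x,y\in Q$. By Lemma 2.3 there are $A\in\mathcal A_\gamma$ and a small $\varepsilon>0$ such that $g(\xi)=f(\xi)+(A+\varepsilon I)\xi$ satisfies

$$(y_i-x_i)(g_i(y)-g_i(x))<0\quad\text{whenever } x_i\ne y_i. \tag{6}$$

Put $l_i=\min\{x_i,y_i\}$, $u_i=\max\{x_i,y_i\}$, $B=\prod_i[l_i,u_i]\subset Q$ and $c=(g(x)+g(y))/2$. With $P_B$ the projection on $B$, define

$$F(\xi)=\xi-P_B(\xi-g(\xi)+c).$$

Writing mid for the median of three numbers, we have

$$F_i(\xi)=\mathrm{mid}\{\xi_i-u_i,\ g_i(\xi)-c_i,\ \xi_i-l_i\}. \tag{7}$$

Choose a bounded open rectangle $\Omega$ with $B\subset\Omega$ and $\overline\Omega\subset Q$. For $t\in[0,1]$, the vector $tF(\xi)+(1-t)(\xi-x)$ is $\xi$ minus a point of $B$, so it does not vanish on $\partial\Omega$. Hence $\deg(F,\Omega,0)=1$.

By (6), $g_i(x)>c_i$ if $x_i=l_i<u_i$, and $g_i(x)<c_i$ if $x_i=u_i>l_i$. If $l_i=u_i$, two entries in (7) equal $\xi_i-x_i$. It follows that $F(\xi)=\xi-x$ near $x$. In the same way, $F(\xi)=\xi-y$ near $y$. Remove from $\Omega$ two small disjoint closed balls about $x$ and $y$, and call the remaining set $\Omega'$. Additivity of the degree gives

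$$\deg(F,\Omega',0)=-1. \tag{8}$$

We show that each hypothesis contradicts (8).

*Case 1.* Condition (5) holds everywhere. Let $F(\xi)=0$. By (4) and (5), for every $\zeta\ne\xi$ close to $\xi$ there is an index $i$ with

$$(\zeta_i-\xi_i)(g_i(\zeta)-g_i(\xi))>0 .$$

In passing from $\xi$ to $\zeta$, all three entries in (7) move strictly in the direction of $\zeta_i-\xi_i$. Hence $(\zeta_i-\xi_i)F_i(\zeta)>0$, and $tF(\zeta)+(1-t)(\zeta-\xi)\ne0$ for all $t\in[0,1]$. Thus every zero of $F$ is isolated and has index $1$. The degree in (8) is then the number of zeros in $\Omega'$, which is nonnegative.

*Case 2.* The mapping $f$ is in $W^{1,n}_{loc}$, and $Df$ is $P_*(\gamma)$ almost everywhere. By (4) and Lemma 2.1, all principal minors of $Dg$ are nonnegative almost everywhere. A median of Sobolev functions is a Sobolev function, and at almost every point its gradient is the gradient of one of them. So $F\in W^{1,n}_{loc}$, and almost everywhere the $i$th row of $DF$ is either $e_i^T$ or the $i$th row of $Dg$. Consequently $\det DF$ is $1$ or a principal minor of $Dg$. Lemma 2.2 now contradicts (8). □

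COROLLARY 2.1. *Let $f\in W^{1,p}_{loc}(Q)$, $p\ge1$, be continuous on an open rectangle $Q$, and let $Df$ be $P_*(\gamma)$ almost everywhere. Then (2) holds for all $x,y\in Q$ that differ in at most $p$ coordinates.*

*Proof.* Let $S$ be a set of $k\le p$ indices. By Fubini's theorem, for almost every choice of the other coordinates, the mapping $x_S\mapsto f_S(x)$ is in $W^{1,k}_{loc}$ and its Jacobian is the principal submatrix $(Df)_{SS}$, which is $P_*(\gamma)$ almost everywhere. Theorem 2.2(b) in dimension $k$ gives (2) on these slices. Continuity gives it on all slices. □

## 3. Applications and sharpness

Theorem 2.2 allows $P_*$-mappings to be assembled from pieces of any shape.

COROLLARY 3.1. *Let $f$ be continuous on an open rectangle $Q$. Each of the following implies that $f$ is $P_*(\gamma)$ on $Q$.*

*(i) Every point of $Q$ has a neighborhood on which $f$ is $P_*(\gamma)$.*

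*(ii) The mapping $f$ is $P_*(\gamma)$ on each member of a locally finite cover of $Q$ by relatively closed sets.*

*(iii) The mapping $f$ is locally Lipschitz, and $Df$ is $P_*(\gamma)$ almost everywhere.*

*Proof.* Condition (i) gives (5). So does (ii), since each $\zeta$ close to $\xi$ lies in a member of the cover that contains $\xi$. Condition (iii) is a case of Theorem 2.2(b). □

Theorem 2.1 also has consequences for matrices. Principal minors of $M+A$ are affine along rank-one lines. Hence, if two $P_*(\gamma)$-matrices differ by a matrix of rank one, the segment between them consists of $P_*(\gamma)$-matrices. Also, $\mathcal A_\gamma$ is closed under transposition, because $z^TDA^Tz=(Dz)^TD^{-1}A(Dz)$ for positive diagonal $D$. This recovers Väliaho's theorem [18] that $M$ and $M^T$ have the same best constant; another short proof is in [12].

The existence theorem of [19] now needs only local hypotheses.

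COROLLARY 3.2. *Let $f:R^n\to R^n$ be continuous. Suppose that on the open positive orthant either (5) holds everywhere, or $f\in W^{1,n}_{loc}$ and $Df$ is $P_*(\gamma)$ almost everywhere. If $NCP(f)$ is strictly feasible, then it has no exceptional family and is solvable.*

*Proof.* By Theorem 2.2 and continuity, (2) holds on $R^n_+$. We recall the estimate behind [19, Theorem 3.5], which compares only points of $R^n_+$. Let $u\ge0$ and $m=\min_if_i(u)>0$. Let $x=x^r$ and $\mu=\mu_r$ satisfy (1), and put $a=(x-u)\circ(f(x)-f(u))$.

If $x_i=0$, then $a_i\le u_if_i(u)$. Otherwise $a_i=(u_i-x_i)(\mu x_i+f_i(u))$. Thus all $a_i\le C(1+\mu)$, with $C$ independent of $r$. For large $r$, the largest coordinate $x_j$ satisfies $a_j\le-m(1+\mu)(x_j-u_j)$. Since $x_j\to\infty$, eventually $\Phi_\gamma(a)<0$, contradicting (2). □

We turn to the sharpness of the exponent. From now on $n\ge2$, $\gamma>0$ and $1\le p<n$. Let $\mathcal G$ be the set of matrices $G$ such that $\mathrm{diag}(d)G$ is positive definite for some $d>0$ with $\max_id_i\le(1+\gamma)\min_id_i$. This is an open cone of $P_*(\gamma)$-matrices.

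A *laminate of finite order* is a probability measure on matrices obtained from a point mass by finitely many splittings. A splitting replaces an atom $M$ by atoms $M'$ and $M''$ in proportions $\lambda$ and $1-\lambda$, where $M=\lambda M'+(1-\lambda)M''$ and $\mathrm{rank}(M'-M'')=1$. The following realization lemma is standard; see [15, Section 3] or [1, Section 2].

LEMMA 3.1. *Let a laminate of finite order have atoms $M_j$, weights $\lambda_j$ and barycenter $M$. Let $\Omega$ be bounded and open, and let $\eta>0$. There is a Lipschitz mapping $h:R^n\to R^n$, vanishing outside $\Omega$, such that $\sup\|h\|\le\eta$ and the following holds. Up to a null set, $\Omega$ is a countable disjoint union of open pieces on which $h$ is affine. Each piece has an index $j$ with $\|M+Dh-M_j\|\le\eta$ on it, and the pieces of index $j$ have total measure at most $(\lambda_j+\eta)|\Omega|$.*

DEFINITION 3.1. A *correction* of a matrix $M$ on a bounded open set $\Omega$ is a continuous mapping $h\in W^{1,p}(R^n)$ that vanishes outside $\Omega$ and satisfies $M+Dh\in\mathcal G$ almost everywhere in $\Omega$. We say that $M_0\in\mathcal R$ if there are a neighborhood of $M_0$ and a constant $C$ such that every $M$ in this neighborhood has, for every bounded open $\Omega$ and every $\eta>0$, a correction on $\Omega$ with

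$$\sup\|h\|\le\eta,\qquad \int\|Dh\|^p\le C|\Omega| .$$

When we add mappings on countably many disjoint pieces, we always choose their uniform norms summable, with as small a sum as required. The result is then continuous.

LEMMA 3.2. *The set $\mathcal R$ is an open cone containing $\mathcal G$. It is invariant under $M\mapsto EME$ for nonsingular diagonal $E$. If $M',M''\in\mathcal R$ and $\mathrm{rank}(M'-M'')=1$, then the segment from $M'$ to $M''$ lies in $\mathcal R$.*

*Proof.* Openness is part of the definition, and $h=0$ serves on $\mathcal G$. The set $\mathcal G$ is invariant under positive multiples and under $G\mapsto EGE$. The mappings $th$ and $Eh(E\,\cdot)$ therefore give the same invariances for $\mathcal R$.

Let $M=\lambda M'+(1-\lambda)M''$, and let $Z$ be a small matrix. Apply Lemma 3.1, with small $\eta$, to the laminate with atoms $M'+Z$ and $M''+Z$. On each piece the gradient lies in the neighborhood that Definition 3.1 attaches to $M'$ or to $M''$. Add a correction of this gradient on each piece. The series converges uniformly and in $W^{1,p}$, and gives a correction of $M+Z$ with a uniform constant $C$. □

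Let $\mathbf 1=(1,\dots,1)^T$, $J=\mathbf 1\mathbf 1^T/n$ and $\Pi=I-J$. Thus $J$ and $\Pi$ are complementary orthogonal projections.

LEMMA 3.3. *For all sufficiently small $\delta>0$, the matrix $M_\delta=\Pi-\delta^2J$ belongs to $\mathcal R$.*

*Proof.* Put $U=\Pi-\delta J$ and $V=\Pi+\delta J$, so that $M_\delta=UV$. For $\theta\ge0$ and $j=1,\dots,n$, let

$$X_j(\theta)=\mathrm{diag}(2,\dots,2,-\theta,1,\dots,1),\qquad G_j(\theta)=UX_j(\theta)V,$$

with $-\theta$ in position $j$.

We first show that $G_j(\theta)\in\mathcal G$ if $\delta$ is small and then $\theta>0$ is small. Set

$$v=\delta nV^{-1}e_j=\mathbf 1+\delta n\Pi e_j,\qquad w=-\delta nU^{-1}e_j=\mathbf 1-\delta n\Pi e_j,$$

and $D=\mathrm{diag}(w_i/v_i)$. Then $Dv=w$, and $D\to I$ as $\delta\to0$. In particular, for small $\delta$ the entries of $D$ are positive and their ratios are at most $1+\gamma$.

Since $G_j(0)v=0$ and $w^TG_j(0)=0$, the symmetric part $H$ of $DG_j(0)$ satisfies $Hv=0$. As $\delta\to0$, $H$ tends to $\Pi X_j(0)\Pi$. This limit is positive semidefinite of rank $n-1$, because a multiple of $e_j$ in the range of $\Pi$ must be zero. So for small $\delta$, $H$ is positive semidefinite and its kernel is spanned by $v$.

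Fix such a $\delta$, valid for all $j$. The symmetric part of $DG_j(\theta)$ has the form $H+\theta H'$, and

$$\theta\,v^TH'v=w^TUX_j(\theta)Vv=\theta\delta^2n^2 .$$

Thus $H'$ is positive on the kernel of $H$, and $H+\theta H'$ is positive definite for small $\theta>0$.

Next put $\lambda=(1+\theta)/(2+\theta)$, so that $1=2\lambda-\theta(1-\lambda)$. Starting from $I$, split the diagonal entries one after another into $2$ and $-\theta$, each time continuing with the branch that received $2$. The map $X\mapsto UXV$ preserves rank. We obtain a laminate $\nu$ with barycenter $M_\delta$, whose atoms are the matrices $G_j=G_j(\theta)$ and the matrix $2M_\delta$. The last atom has weight $\lambda^n$. Since $p<n$, we can fix a small $\theta>0$ and a number $\sigma$ such that all $G_j\in\mathcal G$ and

$$\lambda^n<\sigma<2^{-p}. \tag{9}$$

Choose $\rho>0$ so that the closed balls of radius $2\rho$ about the $G_j$ lie in $\mathcal G$. Let $\|M-M_\delta\|<\rho$, and let $\Omega$ and $\eta$ be given. Starting from $h_0=0$, we construct piecewise affine Lipschitz mappings $h_m$ that vanish outside $\Omega$. Each piece in $\Omega$ is either *finished*, with $M+Dh_m\in\mathcal G$, or *active*, with

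$$M+Dh_m=2^mM_\delta+Z,\qquad\|Z\|<(2-2^{-m})\rho .$$

The union $\Omega_m$ of the active pieces will satisfy $|\Omega_m|\le\sigma^m|\Omega|$. At the start, $\Omega$ is the only piece and is active.

On each active piece, apply Lemma 3.1 to the image of $\nu$ under $X\mapsto2^mX+Z$, with tolerance at most $\min\{2^{-m-1}\rho,\ \sigma-\lambda^n\}$. Add the resulting mappings to $h_m$, arranging that $\sup\|h_{m+1}-h_m\|\le2^{-m-1}\eta$. On a new piece associated with $G_j$, the gradient is within $2\rho$ of $2^mG_j$. It lies in the cone $\mathcal G$, so the piece is finished. The other new pieces are active at stage $m+1$, and their total measure is at most $\sigma|\Omega_m|$.

The difference $h_{m+1}-h_m$ vanishes outside $\Omega_m$, and its gradient is bounded by $C_12^m$, with $C_1$ independent of $m$, $M$, $\Omega$ and $\eta$. Therefore

$$\int\|Dh_{m+1}-Dh_m\|^p\le C_1^p(2^p\sigma)^m|\Omega| .$$

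By (9), $h_m$ converges uniformly and in $W^{1,p}$ to a mapping $h$ with the bounds of Definition 3.1. Almost every point of $\Omega$ eventually lies in a finished piece, where the sequence no longer changes. Hence $M+Dh\in\mathcal G$ almost everywhere in $\Omega$. □

THEOREM 3.1. *Let $n\ge2$, $\gamma>0$ and $1\le p<n$. There is a continuous mapping $f\in W^{1,p}_{loc}(R^n)$ such that*

*(i) $Df$ belongs to $\mathcal G$, and hence is $P_*(\gamma)$, almost everywhere;*

*(ii) $f$ is not a $P_0$-mapping on $R^n_+$, and hence is not $P_*$ with any constant;*

*(iii) $NCP(f)$ is strictly feasible and has an exceptional family.*

*Proof.* Take a correction of $M_\delta$ on $(0,1)^n$, and let $h$ be its $Z^n$-periodic extension. Put

$$f(x)=M_\delta x+\mathbf 1+h(x).$$

This mapping is continuous, belongs to $W^{1,p}_{loc}$ and satisfies (i). Since $h$ vanishes on $Z^n$, for integers $r\ge0$ we have

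$$f(r\mathbf 1)=(1-\delta^2r)\mathbf 1 .$$

Thus $f(0)>0$, and the pair $0,\mathbf 1$ violates the $P_0$-condition. The points $x^r=r\mathbf 1$ with $r>\delta^{-2}$ satisfy (1) with $\mu_r=\delta^2-1/r$. □

Corollary 2.1 is also sharp for $\gamma>0$. If $p<k\le n$, take the $k$-dimensional example and append the components $f_i(x)=x_i+1$ for $i>k$. The Jacobian remains in $\mathcal G$ almost everywhere, and (2) fails for a pair that differs in $k$ coordinates.

In the plane, every matrix with positive diagonal can be corrected. This will let us destroy solvability itself.

PROPOSITION 3.1. *If $n=2$, $\gamma>0$ and $1\le p<2$, then $\mathcal R$ contains every matrix with positive diagonal entries.*

*Proof.* We begin with an addition rule:

$$M,N\in\mathcal R,\quad\mathrm{rank}\,N=1\quad\Longrightarrow\quad M+N\in\mathcal R. \tag{10}$$

Indeed, $M+tN=t(N+M/t)\in\mathcal R$ for large $t$, and $M+N$ lies on the rank-one segment from $M$ to $M+tN$.

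The matrix $\Pi$ lies on the rank-one segment from $M_\delta$ to $I$. Hence, in the notation (3), $R(1)=2\Pi\in\mathcal R$. We claim that

$$R(t)\in\mathcal R,\quad \frac1{1+\gamma}<st<1+\gamma\quad\Longrightarrow\quad R(s)\in\mathcal R. \tag{11}$$

We may assume $s\ne t$. Write

$$G=R(s)-(1-\varepsilon)R(t)=\begin{pmatrix}\varepsilon&b\\c&\varepsilon\end{pmatrix}.$$

As $\varepsilon\downarrow0$, we have $b\to t-s$ and $c\to(s-t)/(st)$, so $-b/c\to st$. The symmetric part of $\mathrm{diag}(1,-b/c)\,G$ is $\mathrm{diag}(\varepsilon,-\varepsilon b/c)$. Thus $G\in\mathcal G$ for small $\varepsilon>0$. As $R(t)$ has rank one, (10) proves (11).

Applying (11) twice, we pass from $t$ to $1/t$, and then to $qt$ for any $q$ with $1/(1+\gamma)<q<1+\gamma$. Therefore $R(s)\in\mathcal R$ for all $s>0$. By (10), $\frac12R(s)+\frac12R(1/s)\in\mathcal R$. In other words,

$$\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix}\in\mathcal R\qquad\text{for all }\beta\ge1 .$$

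Taking $E=\mathrm{diag}(1,-1)$ in Lemma 3.2 changes both off-diagonal signs. The two matrices with unit diagonal and off-diagonal entries $\beta,-\beta$ are positive definite, so they also lie in $\mathcal R$. Changing a single entry is a rank-one change. Hence $\mathcal R$ contains every matrix with unit diagonal and off-diagonal entries in $[-\beta,\beta]$. Since $\beta$ is arbitrary, the scalings $M\mapsto EME$ give the assertion. □

THEOREM 3.2. *Let $n\ge2$, $\gamma>0$ and $1\le p<2$. There is a continuous mapping $f\in W^{1,p}_{loc}(R^n)$, with $Df\in\mathcal G$ almost everywhere, such that $NCP(f)$ is strictly feasible and has no solution.*

*Proof.* Let $n=2$ first. Choose a strictly increasing function $\psi:R\to(-1/2,1/2)$ that is affine between consecutive integers, and put

$$g(x)=\big(\psi(x_1)+x_2-2,\ x_2+1\big)^T .$$

On each open unit square with integer vertices, $Dg$ is a constant matrix with positive diagonal. By Proposition 3.1 it has a correction on that square of uniform norm at most $1/4$. Let $f$ be the sum of $g$ and all these corrections. Then $f$ is continuous, $f\in W^{1,p}_{loc}$, and $Df\in\mathcal G$ almost everywhere.

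We have $f(0,3)>0$, so the problem is strictly feasible. On $R^2_+$ we have $f_2\ge3/4$, so a solution would need $x_2=0$. But $f_1(x_1,0)<0$ for every $x_1$. Hence there is no solution.

For $n>2$, append the components $f_i(x)=x_i+1$, $i>2$. □

## 4. Final remarks

For continuous mappings on open rectangles, the $P_*(\gamma)$-property is as local as monotonicity, although the $P_*(\gamma)$-matrices do not form a convex set. Theorem 2.1 replaces convexity by inequalities for minors. These are stable in $W^{1,n}$, and Theorem 3.1 shows that the exponent is really needed.

Fix $n\ge2$ and $\gamma>0$, and consider continuous mappings in $W^{1,p}_{loc}(R^n)$ whose Jacobian is $P_*(\gamma)$ almost everywhere. All of them are $P_*$-mappings exactly when $p\ge n$. Strict feasibility excludes exceptional families for all of them under exactly the same condition.

Solvability itself is settled here for $p\ge n$, where strict feasibility implies it, and for $p<2$, where it does not. This covers all exponents in the plane. For $n\ge3$ and $2\le p<n$, the example of Theorem 3.1 has an exceptional family but also has the solution $x=0$. We do not know whether a strictly feasible problem in this range can be unsolvable.
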